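\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}\\}

\begin{document}

\title{Regret bounds for header bidding under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A publisher on a header bidding platform posts a reserve price in each of $M$ auctions, observes the revenue of every auction, and receives the largest one. Rhuggenaath, Akcay, Zhang and Kaymak treated this as a slate bandit. They obtained regret of order $T^{2/3}$ for independent slots and asked what is possible without independence. We show that the best exponent of $T$ that is valid for all $M$ is $3/4$, and that limited independence does not lower it. Even if every $r\le M/9$ of the auctions are mutually independent, with known marginal distributions, every policy has worst-case regret $\Omega(T^{3/4-\sqrt{r/M}})$. A price grid whose size is a small power of $T$ suffices. Under arbitrary dependence, regret $\tilde O(T^{3/4})$ is achievable, and this improves to $\tilde O(\sqrt T)$ if auctions that sell also report their top bid.

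\medskip
\noindent\textbf{Keywords:} slate bandits, header bidding, limited independence, lower bounds.
\end{abstract}

\section{Introduction}

Many repeated decisions consist of several choices that are made together and rewarded jointly. The slate bandit problem models this situation. An agent fills each of $M$ slots with one of $K$ base actions, observes an outcome for every slot, and receives a known function of these outcomes. There are $K^M$ slates, so the agent must judge most of them without trying them.

An important example is header bidding. Each slot is a supply side platform (SSP) that runs an auction for the same impression, the base actions are reserve prices, and the publisher keeps the highest revenue. Rhuggenaath et al.~\cite{source} proposed the algorithm ETC-SLATE for such non-separable rewards. It recombines slot-level observations into artificial samples of every slate. For fixed $M$ its regret over $T$ rounds is $\tilde O(\sqrt K\,T^{2/3})$. They left the case of dependent slots open.

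Dependence is natural here, because the auctions sell the same impression and may share bidders. One might hope that it does little harm. Prices are ordered, so the outcomes of neighbouring slates are closely related, and the publisher sees the result of every auction. One might also hope that a limited amount of independence is enough. We show that neither hope is justified. Our contributions, for fixed $M$, are the following.
\begin{itemize}
\item Our main result is a lower bound of $\Omega(T^{3/4-\sqrt{r/M}})$ for $r$-wise independent SSPs, where $2\le r\le M/9$. In particular, for any $q$ and any $\beta<3/4$, regret $O(K^qT^\beta)$ is impossible once $M$ is large.
\item With continuous prices, mutual independence permits regret $\tilde O(T^{2/3})$. We show that this rate is unattainable even if every $\lfloor (M-6)/21\rfloor$ of the $M\ge48$ SSPs are mutually independent.
\item Regret $\tilde O(T^{3/4})$ is achievable under arbitrary dependence, so the constant $3/4$ is exact. If the SSPs that sell also report their top bid, then $O(\sqrt{T\log K})$ is achievable.
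\end{itemize}

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:form} defines the problem. Section~\ref{sec:analysis} proves the upper bounds and then the lower bound. Section~\ref{sec:concl} lists what remains open.

\section{Related Literature}\label{sec:lit}

Earlier results differ in three respects: (i) whether the slots are independent; (ii) whether the base actions are ordered like prices; (iii) how much is observed in each round.

For mutually independent slots and monotone rewards such as the maximum, the algorithm in \cite{chen} has regret $O(M\sqrt{KT\log T})$. Sharper bounds for monotone problems are given in \cite{hu,zhuo}. With continuous prices the exponent is $2/3$, both for one buyer \cite{kl} and for a sequence of independent buyers \cite{sw}.

For dependent and unordered base actions, \cite{sjr} shows that the maximum can force the agent to examine essentially every subset of arms. See also \cite{chw}. These constructions hide a high-order dependence in one subset, which may earn a constant amount more than all others. They do not apply to prices, since the outcomes of all prices in a slot are determined by the same bids.

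For dependent valuations, \cite{clm} shows that a multivariate distribution function can be learned on a grid from $\tilde O(\varepsilon^{-3})$ threshold queries. This gives regret $\tilde O(T^{3/4})$ in markets where trade requires all agents to accept. Bilateral and multilateral trade are studied further in \cite{clm2,bdfl,bclm}. In these papers the feedback is one bit per round.

Our lower bound differs from this work in that the prices are ordered, all $M$ outcomes are observed, and small sets of slots are independent. The hard instances must therefore deceive the marginal distribution functions of all $2^M$ sets of SSPs at once. We are not aware of an earlier lower bound with exponent above $2/3$ for this problem.

Several of our tools are borrowed. Proposition~\ref{prop:up} is a reduction to the method of \cite{clm}. Proposition~\ref{prop:top} uses exponential weights \cite{acfs} and extends a rate that is known for one auction \cite{cggg}. The lower bound uses equal-revenue distributions, sparse-grid projections \cite{bg}, and parity-type perturbations as in \cite{sjr}. Its final step weighs costly informative actions against cheap uninformative ones, as in \cite{cccfl}. The main new ingredient is the bid structure of Example~\ref{ex}.

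\section{Problem formulation}\label{sec:form}
\subsection{Problem definition and notation}

We use the header bidding model of \cite{source} and write $[n]=\{1,\dots,n\}$. SSP $i\in[M]$ has a highest bid $X_i$ and a second-highest bid $W_i$, with $0\le W_i\le X_i\le 1$. At reserve price $p$ it \emph{sells} if $p\le X_i$, and its revenue is
\[
Y_i(p)=\I\{p\le X_i\}\max\{W_i,p\}.
\]

\begin{assumption}
The vector $(X_i,W_i)_{i\in[M]}$ is drawn independently in each round from a fixed unknown distribution, which we call the instance.
\end{assumption}

The set of slates is $\B=\{1/K,2/K,\dots,1\}^M$ with $K\ge2$. We write $K=\infty$ for $\B=[0,1]^M$. In each round $t\in[T]$:
\begin{enumerate}
\item the agent selects $b^t\in\B$;
\item the agent observes $Y_1(b_1^t),\dots,Y_M(b_M^t)$ and receives their maximum.
\end{enumerate}
Let $\mu(b)=\E\max_iY_i(b_i)$. The regret is $\Reg=T\sup_{b\in\B}\mu(b)-\E\sum_t\mu(b^t)$.

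Rounding a price down to the grid, or raising it to $1/K$ if it is smaller than that, lowers $Y_i$ by at most $1/K$. Upper bounds for finite $K$ therefore extend to $K=\infty$ at a cost of $T/K$. Throughout, $c$ and $C$ are positive constants that depend only on $M$ and may change from line to line.

\subsection{Limited independence}

Our upper bounds need no independence between SSPs. Our lower bound holds under the following assumption, where $r\ge2$.

\begin{assumption}[$r$-wise independence]\label{ass:r}
Any $r$ of the pairs $(X_i,W_i)$ are mutually independent.
\end{assumption}

Assumption 3 of \cite{source} is worded for pairs of slots, and in that form it follows from the case $r=2$. The recombination step of ETC-SLATE uses mutual independence, and we read the guarantees of \cite{source} in that sense. Our results show that the distinction matters for every algorithm.

\section{Algorithms and Analysis}\label{sec:analysis}
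\subsection{Upper bounds under arbitrary dependence}

We first express the reward through orthant probabilities. In each round let the agent draw $U$ uniformly from $[0,1]$. Put $Z_i=\min\{U,X_i\}$ if $W_i\le U$, and $Z_i=0$ otherwise. For $p>0$,
\[
\I\{p\le X_i\}=\I\{Y_i(p)>0\},\qquad \I\{p\le Z_i\}=\I\{0<Y_i(p)\le U\}.
\]
Both indicators are observed when $p$ is posted, and their difference is $\I\{Y_i(p)>U\}$. Hence
\begin{equation}\label{eq:orth}
\mu(b)=\E\Big[1-\prod_{i=1}^M\big(1-\I\{b_i\le X_i\}+\I\{b_i\le Z_i\}\big)\Big]
=\sum_{\omega}\epsilon_\omega\,\Prob\{b\le Z^\omega\}.
\end{equation}
The sum has $3^M-1$ terms, with known signs $\epsilon_\omega$. The $i$-th coordinate of the random vector $Z^\omega$ is $1$, $X_i$ or $Z_i$.

\begin{proposition}\label{prop:up}
For finite $K$ and $T\ge2$, there is an explore-then-commit policy with $\Reg\le C\,T^{3/4}(\log T)^{1/4}(\log K)^M$ on every instance.
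\end{proposition}

\begin{proof}
Fix $\omega$ and let $J=\lfloor KZ^\omega\rfloor\in\{0,\dots,2^k-1\}^M$, where $k=\lceil\log_2(K+1)\rceil$. For any integer vector $j\ge0$, one round gives a sample of $\I\{J\ge j\}$. Here coordinates with $j_i=0$ are ignored, and the value is $0$ if some $j_i>K$. The mass of a box is a signed sum of $2^M$ such orthant probabilities. By Hoeffding's inequality, $C\eta^{-2}\log T$ rounds estimate it within $\eta$, except with probability $T^{-2}$.

Start by estimating the mass of the whole cube. Whenever an estimate is at least $2\eta$, also estimate the boxes obtained by halving one side of that box. Estimate each box at most once, and assign $0$ to dyadic boxes that are never reached. Do this for every $\omega$.

With probability at least $1-1/T$, all estimates made within the horizon are accurate. Dyadic boxes have $\Gamma=(k+1)^M$ shapes, and boxes of the same shape are disjoint. Only boxes of mass at least $\eta$ are halved, so exploration takes at most $C\Gamma\eta^{-3}\log T$ rounds. Every dyadic box of mass at least $3\eta$ is reached. Each orthant is a disjoint union of at most $\Gamma$ dyadic boxes, so \eqref{eq:orth} gives every $\mu(b)$ within $C\Gamma\eta$. Committing to the best estimated slate yields $\Reg\le C\Gamma(\eta^{-3}\log T+\eta T)+1$. Take $\eta=(\log T/T)^{1/4}$.
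\end{proof}

\begin{proposition}\label{prop:top}
Let $K$ be finite, and suppose that every SSP that sells also reports $X_i$. Then there is a policy with $\Reg\le4\cdot3^M\sqrt{MT\log K}$ on every instance.
\end{proposition}

\begin{proof}
Let $\gamma=\sqrt{M\log K/T}$ and $\eta=3^{-M}\gamma$. We may assume $\gamma\le1/2$, since otherwise the bound exceeds $T$. Let $q_t(b)\propto\exp(\eta\sum_{s<t}\hat Y_s(b))$. Draw $b^t$ from the distribution $\tilde q_t$ that selects $(1/K,\dots,1/K)$ with probability $\gamma$ and follows $q_t$ otherwise. With $O_\omega=\{b\in\B:b\le Z^\omega\}$ in round $t$, put
\[
\hat Y_t(b)=\sum_{\omega:\;b^t\in O_\omega}\epsilon_\omega\frac{\I\{b\in O_\omega\}}{\tilde q_t(O_\omega)} .
\]
The agent can compute this. It sees whether $b^t\in O_\omega$, and in that case every SSP that enters $Z^\omega$ has sold, so $Z^\omega$ is known.

A nonempty $O_\omega$ contains the lowest slate. Thus $|\eta\hat Y_t|\le1$, and $\hat Y_t(b)$ is conditionally unbiased for $\mu(b)$ by \eqref{eq:orth}. By Cauchy--Schwarz,
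\[
\E\sum_bq_t(b)\hat Y_t(b)^2\le3^M\,\E\sum_{\omega:\;O_\omega\ne\varnothing}\frac{q_t(O_\omega)}{\tilde q_t(O_\omega)}\le2\cdot9^M .
\]
Applying $e^x\le1+x+x^2$ for $|x|\le 1$ to the sum of the weights gives, for every slate $b^*$,
\[
\sum_t\Big(\hat Y_t(b^*)-\sum_bq_t(b)\hat Y_t(b)\Big)\le\frac{M\log K}{\eta}+\eta\sum_{t,b}q_t(b)\hat Y_t(b)^2 .
\]
Hence $\Reg\le M\log K/\eta+2\cdot9^M\eta T+\gamma T$, which proves the claim.
\end{proof}

\subsection{Construction of the hard instances}

We return to the feedback of Section~\ref{sec:form}. Fix integers with
\begin{equation}\label{eq:par}
r\ge2,\qquad m\ge2,\qquad D\ge2r,\qquad d=D(m+1),\qquad M\ge d+r+1 .
\end{equation}
Let $R\ge4$ be a power of two, to be chosen later, and put $n=R^m$, $L=n^2$ and $H=n^D$. Bids and prices will be indexed by integer \emph{levels}. The following example shows how a dependence can be hidden from an agent who sees every sale.

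\begin{example}\label{ex}
Consider $m$ SSPs. Given $t\in\{0,\dots,R-1\}^m$, $s\in\{0,\dots,n-1\}$ and a uniform shift $z\in\{0,\dots,3R-1\}$, let SSP $l$ have bid level
\[
V_l=n(t_l+z)+s .
\]
At price level $b_l$ it sells if $V_l\ge b_l$. Call a vector of price levels \emph{aligned} if $b_l=nI_l+u$ for all $l$, where $I\in\{2R,\dots,3R-1\}^m$ and $u\in[n]$. There are exactly $L$ aligned vectors, and all these bid and price levels are at most $4Rn\le L$.

At an aligned vector, no SSP in a nonempty set $S$ sells exactly when $z<\min_{l\in S}(I_l-t_l)+\I\{s<u\}$. The minimum lies in $[R+1,3R-1]$, so
\begin{equation}\label{eq:add}
\Prob\{\text{no SSP in $S$ sells}\mid t,s\}=\frac{\min_{l\in S}(I_l-t_l)+\I\{s<u\}}{3R}\ \ge\ \frac13 .
\end{equation}
For every $S$, this is a function of $t$ plus a function of $s$. The feedback at aligned prices therefore reveals nothing about the dependence between $t$ and $s$.
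\end{example}

We use this freedom to concentrate mass at a hidden location, and we then move that mass slightly to improve a few aligned slates. Before doing so we arrange that all aligned slates are equally good and all other slates are worse.

\paragraph{Levels.}
Assume $K\ge(M+1)L$. Choose $\xi$ with $\frac12\le\xi(M+1)L\le1$ that is a multiple of $1/K$ (if $K$ is finite). Level $l\in[L]$ of SSP $i$ is the price
\[
\pi_i(l)=\xi\big((M-i+1)L+l\big),
\]
and we put $\pi_i(0)=0$. Our instances have $W_i=0$ and $X_i=\pi_i(V_i)$ for a random $V\in\{0,\dots,L\}^M$.

It suffices to consider policies that post only these prices. Indeed, replace a price $p$ in slot $i$ by the least $\pi_i(l)\ge p$ with $l\in[L]$, or by $\pi_i(L)$ if there is none. This never lowers $Y_i$, and the original feedback can be computed from the new feedback. From now on a slate is a vector $b\in[L]^M$, and the feedback is the set of SSPs that sell.

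All prices of SSP $i$ exceed all prices of SSP $i+1$, so the reward is the price of the first SSP that sells. For a signed measure $\sigma$ on level vectors and $S\subseteq[M]$, define
\begin{equation}\label{eq:mu}
F^\sigma_S(b)=\sigma\{v:v_i<b_i\text{ for all }i\in S\},\qquad
\mu_\sigma(b)=\sum_{i=1}^M\pi_i(b_i)\big(F^\sigma_{[i-1]}(b)-F^\sigma_{[i]}(b)\big).
\end{equation}
If $\sigma$ is an instance, then $\mu_\sigma$ is its expected reward. The \emph{$r$-marginals} of $\sigma$ are its marginals on sets of $r$ coordinates. We write $\delta_v$ for the point mass at $v$.

\paragraph{A flat instance.}
Let $\kappa=\xi L/2\ge1/(4(M+1))$. Let $P=P_1\otimes\dots\otimes P_M$, where
\[
P_i\{V_i\ge l\}=\frac{\kappa}{\pi_i(l)-(M-i)\kappa},\qquad l\in[L].
\]
The denominator lies in $[2\kappa,1]$, so these probabilities lie in $[\kappa,1/2]$. Consequently $P_i(0),P_i(L)\ge c$, and $P_i(l)\ge\kappa\xi\ge c/L$ for all $l$. At every slate, every possible feedback has probability at least $\kappa^M$. By backward induction on $i$, SSPs $i,\dots,M$ alone earn $(M-i+1)\kappa$ at any levels. Thus $\mu_P(b)=M\kappa$ for all $b$.

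The next lemma uses the last $M-d$ SSPs to change the reward without changing the $r$-marginals.

\begin{lemma}\label{lem:prog}
Let $G:[L]^M\to[-1,1]$ depend only on the coordinates in a set $S\subseteq[d]$ with $|S|\le r$. There is a signed measure $\sigma$ with zero $r$-marginals such that $\mu_\sigma=G$ and $|\sigma|\le CL^rP$.
\end{lemma}

\begin{proof}
Extend $G$ by zero to arguments with a zero coordinate in $S$. Let $g$ be its mixed forward difference in the coordinates of $S$, viewed as a signed measure on $\{0,\dots,L-1\}^S$. Each atom of $g$ has absolute mass at most $2^r$, and $g\{v:v_i<b_i\text{ for all }i\in S\}=G(b)$.

Let $\sigma$ be the product of $g$, of $\delta_0$ for each $i\in[d]\setminus S$, of $\delta_0-\delta_L$ for each $d<i<M$, and of $(P_M-\delta_0)/\kappa$ for $i=M$. The lower bounds on the $P_i$ give $|\sigma|\le CL^rP$. At least $r+1$ of the one-dimensional factors have total mass zero, so the $r$-marginals vanish. The last factor is one of them, so only the term $i=M$ of \eqref{eq:mu} remains. It equals $\pi_M(b_M)\,G(b)\,P_M\{V_M\ge b_M\}/\kappa=G(b)$.
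\end{proof}

\paragraph{A structured distribution.}
Split SSPs $1,\dots,d$ into $D$ consecutive groups. Each group consists of a \emph{control} SSP followed by $m$ \emph{coded} SSPs. We define a distribution $\nu$ under which the groups are independent and $V_i=0$ for $i>d$.

The coded SSPs of group $g$ follow Example~\ref{ex}, with independent uniform $t_g$, $s_g$ and $z_g$. For an aligned vector $y$, let $\varphi(y)\in[1/3,1]$ be the probability that none of them sells. List the aligned vectors as $y(1),\dots,y(L)$ in non-increasing order of $\varphi$. The control SSP has an independent bid level, which is below $j$ with probability $1/(3\varphi(y(j)))$ for $j\in[L]$. These numbers are non-decreasing and lie in $[1/3,1]$, so such a level exists.

A \emph{slate} is aligned if, in every group, the coded price levels are $y(j)$, where $j$ is the price level of the control SSP. The last $M-d$ coordinates are unrestricted.

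\begin{lemma}\label{lem:mix}
There is a number $\theta=cL^{-r}$ and a signed measure $\sigma$ with the following property. Let $\rho$ be any distribution with the same $r$-marginals as $\nu$. Then $P[\rho]=P+\theta(\rho+\sigma)$ is a distribution with the same $r$-marginals as $P$, it satisfies $P[\rho]\ge P/2$, and
\begin{align*}
\mu_{P[\rho]}(b)&=M\kappa+\theta\big(\mu_\rho(b)-\mu_\nu(b)\big)&&\text{if $b$ is aligned},\\
\mu_{P[\rho]}(b)&\le M\kappa-\theta&&\text{otherwise}.
\end{align*}
\end{lemma}

\begin{proof}
Under $\nu$ and at an aligned slate, each group fails to sell with probability exactly $1/3$. Group $g$ therefore contributes $3^{1-g}$ times its own expected revenue, which is determined by its control price. So on aligned slates $\mu_\nu$ agrees with a function $h\ge0$ that is a sum of $D$ functions of one coordinate, each bounded by $1$.

Let $\operatorname{mis}(b)$ count the coded SSPs whose price level differs from the one prescribed by their control. It is a sum of indicators of two coordinates each. Finally, let
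\[
\nu'=\E_{V\sim\nu}\sum_{S\subseteq[d],\,|S|\le r}\ \bigotimes_{i\in S}(\delta_{V_i}-\delta_0)\otimes\bigotimes_{i\notin S}\delta_0 .
\]
Without the restriction $|S|\le r$ the right side would be $\nu$. The omitted terms have zero $r$-marginals, so $\nu'$ and $\nu$ have the same $r$-marginals. Expanding the products writes $\nu'$ as a signed sum of at most $C$ distributions. Under each of them, all coordinates outside a fixed subset of $[d]$ of size at most $r$ are zero. Hence $|\nu'|\le CL^rP$, and $\mu_{\nu'}$ is a sum of at most $C$ functions of the kind in Lemma~\ref{lem:prog}.

Applying Lemma~\ref{lem:prog} term by term gives a signed measure $\sigma'$ with zero $r$-marginals, $|\sigma'|\le CL^rP$ and $\mu_{\sigma'}=\mu_{\nu'}-h-2\operatorname{mis}$. Put $\sigma=\sigma'-\nu'$, and choose $\theta=cL^{-r}$ so that $\theta|\sigma|\le P/2$. Then $P[\rho]\ge P/2$, and $\rho+\sigma$ has zero $r$-marginals and hence zero mass. Both claims about the reward follow from $\mu_{P[\rho]}=M\kappa+\theta(\mu_\rho-h-2\operatorname{mis})$.
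\end{proof}

\paragraph{Hiding a better slate.}
Let $\Omega$ be the set of values of $x=(t_g,s_g)_{g\in[D]}$. It has $d$ coordinates and $H^2$ points. Norms and inner products on $\Omega$ refer to the uniform distribution.

For a coordinate with $2^k$ values and $0\le\ell\le k$, let $E_\ell$ average over each of $2^\ell$ equal consecutive blocks. Put $\Delta_0=E_0$ and $\Delta_\ell=E_\ell-E_{\ell-1}$. The operators $\Delta_{\ell_1}\otimes\dots\otimes\Delta_{\ell_d}$ are mutually orthogonal projections that sum to the identity. There are at most $\Lambda=(1+\log_2n)^d$ of them. Let $\Pi$ be the sum of those with $2^{\ell_1+\dots+\ell_d}\le H$.

\begin{lemma}\label{lem:proj}
\begin{itemize}
\item[(i)] $\|\Pi f\|_\infty\le\Lambda H\|f\|_1$ for every function $f$ on $\Omega$.
\item[(ii)] $\Pi f=f$ if $f$ depends only on coordinates that jointly take at most $H$ values.
\item[(iii)] $\|\I_B-\Pi\I_B\|_2^2\le\Lambda/H$ if $B$ is a product of intervals.
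\end{itemize}
\end{lemma}

\begin{proof}
The kernel of $\Delta_\ell$ is bounded by $2^\ell$ in absolute value, which gives (i). In (ii), every nonzero component of $f$ has $\ell_i=0$ on the unused coordinates, and so it is retained by $\Pi$. For an interval $A$ and $\ell\ge1$, the function $\Delta_\ell\I_A$ is bounded by $1/2$ and is supported on at most two blocks of measure $2^{1-\ell}$. Thus $\|\Delta_\ell\I_A\|_2^2\le2^{-\ell}$, which also holds for $\ell=0$. Each omitted component of $\I_B$ then has squared norm at most $1/H$. This gives (iii).
\end{proof}

Partition $\Omega$ into $N=H^2/2^d$ cubes of side two, whose lowest corners have even coordinates. Let $\chi(x)$ be $-1$ raised to the sum of the coordinates of $x$. Put
\[
z^*=(2R,\dots,2R),\qquad w=\frac{N}{\Lambda H},\qquad a=\frac{w}{H^2(3R)^D}=\frac1{2^d\Lambda H(3R)^D}.
\]
For each cube $Q$, define $\nu_Q$ in the same way as $\nu$, except that $x$ and $z=(z_g)_{g\in[D]}$ have joint density
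\begin{equation}\label{eq:dens}
1+w\,(\I_Q-\Pi\I_Q)(x)-w\,\chi(x)\,\I_Q(x)\,\I\{z=z^*\}
\end{equation}
with respect to the uniform distribution. The control bids remain independent of $(x,z)$. The function \eqref{eq:dens} has mean one. It is at least $1-w\Pi\I_Q$, which is nonnegative by Lemma~\ref{lem:proj}(i). So it is a density.

\begin{lemma}\label{lem:hide}
Let $\Phi_{Q,S}(b)=F_S^{\nu_Q}(b)-F_S^\nu(b)$. There are pairwise disjoint sets $\B_Q$ of aligned slates such that:
\begin{itemize}
\item[(i)] $\nu_Q$ has the same $r$-marginals as $\nu$;
\item[(ii)] $N^{-1}\sum_Q\Phi_{Q,S}(b)^2\le CH^{-3}$ for all $S$ and all slates $b$;
\item[(iii)] $|\Phi_{Q,S}(b)|\le a\,\I\{b\in\B_Q\}$ for all $S$ and all aligned $b$;
\item[(iv)] $\mu_{\nu_Q}(b)-\mu_\nu(b)\ge ca$ for some $b\in\B_Q$.
\end{itemize}
\end{lemma}

\begin{proof}
A function of $r$ bids involves at most $r$ groups. After averaging over $z$ and the controls, it depends on coordinates of $x$ that take at most $n^{2r}\le H$ values. By Lemma~\ref{lem:proj}(ii), the second term of \eqref{eq:dens} does not affect its mean. Neither does the third term, because $\chi$ sums to zero over any group that is not involved. This proves (i).

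Now fix $S$ and $b$. Let $e(x,z)$ be the indicator that no coded SSP in $S$ sells, and let $\bar e(x)$ be its average over $z$. Let $\gamma\in[3^{-D},1]$ be the probability that no control SSP in $S$ sells. SSPs $i>d$ never sell under $\nu$ or $\nu_Q$. Since $\Pi$ is self-adjoint, $\Phi_{Q,S}(b)=\gamma(\Phi'_Q-\Phi''_Q)$, where
\[
\Phi'_Q=w\langle\I_Q,\bar e-\Pi\bar e\rangle,\qquad
\Phi''_Q=a\sum_{x\in Q}\chi(x)\,e(x,z^*).
\]

\step{Bounding $\Phi'_Q$}
Fix $z$ and consider one group. As $s$ ranges over $\{0,\dots,n-1\}$, the upper limit on $t_l$ imposed by $V_l<b_l$ changes at most once. Hence $e(\cdot,z)$ is the indicator of a disjoint union of at most $(m+1)^D$ boxes. Lemma~\ref{lem:proj}(iii) and the triangle inequality give $\|\bar e-\Pi\bar e\|_2^2\le C\Lambda/H$. By Cauchy--Schwarz on each cube,
\begin{equation}\label{eq:first}
\frac1N\sum_Q(\Phi'_Q)^2\le\frac{w^2}{N^2}\|\bar e-\Pi\bar e\|_2^2\le\frac C{H^3}.
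\end{equation}
If $b$ is aligned, then by \eqref{eq:add} the function $\bar e$ is a product over $g$ of a function of $t_g$ plus a function of $s_g$. Each of $t_g$ and $s_g$ takes $n$ values. Every term of the expanded product thus depends on coordinates that take at most $n^D=H$ values. So $\Pi\bar e=\bar e$, and $\Phi'_Q=0$ for all $Q$.

\step{Bounding $\Phi''_Q$}
The sum in $\Phi''_Q$ factors over the groups. Consider one group, and let $(\tau,\varsigma)$ be its part of the lowest corner of $Q$. If $S$ omits a coded SSP $l$ of the group, then summing over $t_l$ shows that the factor is zero. Otherwise the factor is $J(\varsigma)-J(\varsigma+1)$, where
\[
J(s)=\prod_{l=1}^m\I\{n(\tau_l+2R)+s<b_l\le n(\tau_l+2R+1)+s\}.
\]
In particular $|\Phi''_Q|\le a\le1/H$. A nonzero factor requires $n(\tau_l+2R)<b_l<n(\tau_l+2R+2)$, and this determines the even number $\tau_l$. So at most $n^D=H$ of the $N$ cubes have $\Phi''_Q\ne0$. Together with \eqref{eq:first} this proves (ii).

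\step{Aligned slates}
Let $b_l=nI_l+u$ in this group, and let $\mathbf 1$ be the all-ones vector. Then $J(s)=1$ exactly when $I=\tau+2R\mathbf 1$ and $u>s$, or $I=\tau+(2R+1)\mathbf 1$ and $u\le s$. Therefore
\[
J(\varsigma)-J(\varsigma+1)=
\begin{cases}
+1&\text{if }(I,u)=(\tau+2R\mathbf 1,\ \varsigma+1),\\
-1&\text{if }(I,u)=(\tau+(2R+1)\mathbf 1,\ \varsigma+1),\\
0&\text{otherwise.}
\end{cases}
\]
Let $\B_Q$ consist of the aligned slates for which every group falls in one of the first two cases. Such a slate determines $Q$, so these sets are disjoint. Since $\Phi'_Q=0$, we obtain (iii).

For (iv), take an aligned slate for which every group falls in the first case. SSP $d$ is coded, so $\Phi_{Q,[i]}(b)=0$ for $i<d$. For $i\ge d$ we have $\Phi_{Q,[i]}(b)=-\gamma a$, with the same $\gamma$ for all such $i$. By \eqref{eq:mu}, $\mu_{\nu_Q}(b)-\mu_\nu(b)=\pi_d(b_d)\gamma a\ge\kappa3^{-D}a$.
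\end{proof}

\subsection{Regret lower bounds}

We now combine the lemmas into our main result.

\begin{proposition}\label{prop:main}
Let $r,m,D,d,M$ satisfy \eqref{eq:par}. Let $T$ be sufficiently large in terms of $M$, and let $T^{1/(2D)}\le K\le\infty$. For every policy there is an instance that satisfies Assumption~\ref{ass:r} and on which
\[
\Reg\ge c\left(\frac{T}{(\log T)^d}\right)^{\alpha},\qquad \alpha=\frac{3D+2r}{4D+4r+D/m}.
\]
This holds even if the policy is given the bid distribution of each SSP.
\end{proposition}

\begin{proof}
We use the instances $P[\nu]$ and $P[\nu_Q]$. By Lemmas~\ref{lem:mix} and~\ref{lem:hide}(i), they all have the $r$-marginals of the product distribution $P$. So they satisfy Assumption~\ref{ass:r}, and each SSP has the same bid distribution in all of them.

\step{Bounding the information per round}
Let $\mathrm{KL}_Q(b)$ be the Kullback--Leibler divergence of the feedback at $b$ under $P[\nu]$ relative to that under $P[\nu_Q]$. Every feedback has probability at least $\kappa^M/2$ under both. By inclusion--exclusion, its two probabilities differ by at most $\theta\sum_S|\Phi_{Q,S}(b)|$. Bounding the divergence by the $\chi^2$-divergence gives $\mathrm{KL}_Q(b)\le C\theta^2\sum_S\Phi_{Q,S}(b)^2$. Note that $a^2/N\le a/H^3$. Lemma~\ref{lem:hide}(ii) and (iii) now give a constant $C_1$ with
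\begin{equation}\label{eq:kl}
\frac1N\sum_Q\mathrm{KL}_Q(b)\le
\begin{cases}
C_1\theta^2a/H^3&\text{if $b$ is aligned},\\
C_1\theta^2/H^3&\text{otherwise}.
\end{cases}
\end{equation}

\step{Bounding the regret}
Put $c_1=1/(16C_1)$ and $T_R=\lfloor c_1H^3/(\theta^2a)\rfloor$. Suppose that $T_R\le T$. The expected regret of each round is nonnegative, so we consider only the first $T_R$ rounds.

Under $P[\nu]$ the best reward is $M\kappa$, and every unaligned slate loses at least $\theta$. If the expected number of unaligned rounds under $P[\nu]$ is at least $c_1H^3/\theta^2$, then the regret on this instance is at least $c_1H^3/\theta$.

Otherwise, \eqref{eq:kl} and the chain rule bound the divergence between the histories under $P[\nu]$ and $P[\nu_Q]$, averaged over $Q$, by $2C_1c_1=1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. Let $n_Q$ be the number of rounds in which the slate lies in $\B_Q$. These sets are disjoint, so
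\[
\frac1N\sum_Q\E_{P[\nu_Q]}\,n_Q\le\frac{T_R}N+\frac{T_R}4\le\frac{T_R}2 .
\]
Choose $Q$ with $\E_{P[\nu_Q]}\,n_Q\le T_R/2$. By Lemmas~\ref{lem:mix} and~\ref{lem:hide}(iii), slates outside $\B_Q$ earn at most $M\kappa$ under $P[\nu_Q]$. By Lemma~\ref{lem:hide}(iv), some slate earns at least $M\kappa+c\theta a$. The regret is thus at least $c\theta aT_R/2$. In both cases, for large $R$,
\begin{equation}\label{eq:low}
\Reg\ge cH^3/\theta\ge c\,n^{3D+2r}.
\end{equation}

\step{Choosing $R$}
Up to constant factors, $T_R$ equals $\Lambda n^{4D+4r+D/m}$. Let $R$ be the largest power of two with $T_R\le T$. Then
\[
c\,n^{4D+4r}\le T<T_{2R}\le C\,n^{4D+4r+D/m}(\log T)^d .
\]
For large $T$, the left inequality gives $K\ge T^{1/(2D)}\ge(M+1)n^2$, as the construction requires. The right inequality and \eqref{eq:low} give the stated bound.
\end{proof}

\begin{corollary}\label{cor:34}
Let $r\ge2$ and $M\ge9r$. For all sufficiently large $T$ and all $K\ge T^{1/\sqrt{rM}}$, every policy has $\Reg\ge T^{3/4-\sqrt{r/M}}$ on some $r$-wise independent instance.
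\end{corollary}

\begin{proof}
Let $k=\lfloor\sqrt{M/r}\rfloor\ge3$, $m=k-1$ and $D=r(k-1)$. Then \eqref{eq:par} holds, and $2D\ge r(k+1)\ge\sqrt{rM}$. Moreover,
\[
\frac34-\alpha=\frac{4r+3D/m}{4(4D+4r+D/m)}<\frac r{4D}+\frac3{16m}=\frac7{16(k-1)}\le\frac1{k+1}\le\sqrt{\frac rM}.
\]
The strict inequality absorbs the constant and the logarithm.
\end{proof}

\begin{corollary}\label{cor:23}
Let $r\ge2$, $M\ge21r+6$ and $K=\infty$. There is $\beta>2/3$ such that the minimax regret over $r$-wise independent instances is $\Omega(T^\beta)$.
\end{corollary}

\begin{proof}
We have $\alpha>2/3$ exactly when $D(1-2/m)>2r$. Take $m=4$ and $D=4r+1$.
\end{proof}

We close by comparing these bounds with the independent case. Fix $r$, $q\ge0$ and $\beta<3/4$. Taking $K=\lceil T^{1/\sqrt{rM}}\rceil$ in Corollary~\ref{cor:34} shows that, for large $M$, no policy has regret $O(K^qT^\beta)$ under $r$-wise independence. This is so however the constant depends on $M$. Hence no algorithm can match the guarantee of ETC-SLATE, or that of \cite{chen}, when the SSPs are only pairwise independent. By Proposition~\ref{prop:up}, the threshold $3/4$ cannot be raised.

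For continuous prices and mutually independent SSPs, running \cite{chen} on a grid of size $T^{1/3}$ gives regret $\tilde O(T^{2/3})$. Corollary~\ref{cor:23} shows that this rate can fail even when the order of independence is linear in $M$.

\section{Conclusion}\label{sec:concl}

For header bidding, we have answered the question of \cite{source} about dependent slots. Sub-linear regret is possible under any dependence, and the best exponent that is valid for all numbers of SSPs is $3/4$. The same limit applies under $r$-wise independence whenever $r=o(M)$. Reporting the top bid of each sale lowers the exponent to $1/2$.

We have not determined the exponent for a fixed $M$. Corollary~\ref{cor:23} needs at least $48$ SSPs, and our constants deteriorate at least exponentially in $M$. It would be useful to find the smallest $M$ for which the exponent exceeds $2/3$, and the smallest order of independence that restores $2/3$.

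\begin{thebibliography}{99}\small
\bibitem{acfs} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{bclm} F. Bacchiocchi, M. Castiglioni, A. Lunghi and A. Marchesi. Support-dependent regret rates for profit maximization in multilateral trade. arXiv:2610.08611, 2026.
\bibitem{bdfl} J. Br\"ustle, S. Di Gregorio, F. Fusco and S. Leonardi. Regret bounds for profit maximization in bilateral trade: learning the best posted-price mechanism. arXiv:2611.08173, 2026.
\bibitem{bg} H.-J. Bungartz and M. Griebel. Sparse grids. \emph{Acta Numerica}, 2004.
\bibitem{clm} M. Castiglioni, A. Lunghi and A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.
\bibitem{clm2} M. Castiglioni, A. Lunghi and A. Marchesi. Optimal regret for profit maximization in bilateral trade. arXiv:2611.09558, 2026.
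\bibitem{cccfl} N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco and S. Leonardi. Repeated bilateral trade against a smoothed adversary. \emph{COLT}, 2023.
\bibitem{cggg} N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem{chen} W. Chen, W. Hu, F. Li, J. Li, Y. Liu and P. Lu. Combinatorial multi-armed bandit with general reward functions. \emph{NIPS}, 2016.
\bibitem{chw} X. Chen, Y. Han and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. arXiv:2101.01301, 2021.
\bibitem{hu} T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
\bibitem{kl} R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.
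\bibitem{source} J. Rhuggenaath, A. Akcay, Y. Zhang and U. Kaymak. Algorithms for slate bandits with non-separable reward functions. arXiv:2004.09957, 2020.
\bibitem{sjr} M. Simchowitz, K. Jamieson and B. Recht. Best-of-$K$ bandits. \emph{COLT}, 2016.
\bibitem{sw} S. Singla and Y. Wang. Bandit sequential posted pricing via half-concavity. arXiv:2312.12794, 2023.
\bibitem{zhuo} Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.
\end{thebibliography}

\end{document}
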